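# Computing the Lovász Theta Function in Sub-Quartic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two standard semidefinite programs for the Lovász theta function are linked by a diagonal rescaling. Galli and Letchford asked whether repeating this rescaling converges to the theta function, and whether it could lead to a new algorithm. We show that the repetition fails from every positive definite start, unless the graph is complete. A different rescaling, however, is an effective preconditioner for every graph. Combining it with a faster method for eigenvalue minimisation, we compute the theta function of any graph on $n$ nodes, to within any fixed additive error, in $O(n^{3.58})$ real arithmetic operations, using fast matrix multiplication. The stability, clique and chromatic numbers of a perfect graph are thus found exactly within the same bound. For dense graphs, the best earlier bound known to us is about $n^{4.37}$.

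**Keywords:** stable set problem; semidefinite programming; Lovász theta function; perfect graphs

## 1 Introduction

Let $G=(V,E)$ be a graph with $n\ge2$ nodes and $m$ edges, and let $\bar G=(V,\bar E)$ be its complement. The *stability number* $\alpha(G)$ is the size of a largest set of pairwise non-adjacent nodes. Lovász [17] introduced a number $\vartheta(G)$ that lies between $\alpha(G)$ and the chromatic number of $\bar G$, and that is the value of a semidefinite program (SDP). When $G$ is perfect, the three numbers coincide. Hence an approximation of $\vartheta(G)$ with error below $1/2$ determines $\alpha(G)$ [12].

This computation is expensive, since the SDP can have of the order of $n^2$ constraints. On dense graphs, the best bounds that we know are about $n^{4.74}$ operations for interior-point methods and $n^{4.37}$ for first-order methods.

Galli & Letchford [10] studied mappings, in both directions, between the two usual SDPs for $\vartheta(G)$. They noticed that alternating the mappings can raise the profit, and asked when it converges to $\vartheta(G)$, in the hope of obtaining a new algorithm. A round trip only rescales the rows and columns of a matrix, and we will see that this is too little to reach the optimum. Their idea can nevertheless be put to work. Rescaling preserves the edge constraints, so we are free to choose the scale in which the SDP is easiest to solve.

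Our main result, Theorem 2, is that $\vartheta=\vartheta(G)$ can be computed with additive error $\delta\le1$ in

$$\tilde O\big(n^{\omega}N^{4/5}+n^2N^{1+\eta}\big),\qquad N=\frac{n\sqrt\vartheta}{\delta},$$

operations, where $\omega=2.372$ and $\eta>0$ is any constant. For fixed $\delta$, this is $O(n^{3.58})$. The algorithm is deterministic, allows node weights, and returns an exactly feasible primal solution.

There are two ingredients. The first is a rescaling that lowers the worst-case number of first-order iterations from about $n^2$ to about $n^{3/2}$. The second is a method that does the work of $N$ such iterations with only about $N^{4/5}$ spectral decompositions.

Section 2 reviews earlier work. Section 3 concerns rescaling, and Section 4 concerns eigenvalue minimisation. The two are combined in Section 5. Section 6 contains some closing remarks.

We write $e$ for the all-ones vector, $A\bullet B$ for $\mathrm{Tr}(AB)$ and $A\circ B$ for the entrywise product. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The relation $A\succeq B$ means that $A-B$ is positive semidefinite (psd). An *$E$-matrix* is a symmetric matrix that vanishes outside the positions of the edges, and $\bar E$-matrices are defined likewise. Both kinds have zero diagonal. The $E$-matrix that agrees with $X$ on the edges is denoted by $X_E$.

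An *operation* is an arithmetic operation, comparison or square root on real numbers. Matrices of order $n$ can be multiplied in $O(n^\omega)$ operations [4]. The notation $\tilde O$ hides factors that are polylogarithmic in the dimension and the accuracy.

## 2 Literature Review

Throughout, the nodes have weights $w_i\in(0,1]$, the largest being $1$. We put $W=\mathrm{Diag}(w)$ and write $\vartheta$ for the weighted theta function, so that $1\le\vartheta\le n$.

### 2.1 The two SDPs

Following [10], we use the names SDP1 and SDP2 for the programs

$$\max\big\{\sqrt w^{\,T}Z\sqrt w:\ \mathrm{Tr}(Z)=1,\ Z_E=0,\ Z\succeq0\big\},$$

$$\max\big\{w^Tx:\ \mathrm{diag}(X)=x,\ X_E=0,\ X\succeq xx^T\big\}.$$

Both have value $\vartheta$. The objective value of a feasible solution is its *profit*. The vectors $x$ that are feasible for SDP2 form the *theta body* $\mathrm{TH}(G)$.

We need three facts from Grötschel *et al.* [13, Section 9.3]. First,

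$$\mathrm{TH}(\bar G)=\{y\ge0:\ x^Ty\le1\text{ for all }x\in\mathrm{TH}(G)\}.\tag{1}$$

Second, the dual of SDP1 is attained. After multiplication by $W^{1/2}$ on both sides, it gives an $E$-matrix $Y^*$ with

$$W+Y^*\succeq ww^T/\vartheta.\tag{2}$$

Third, if $G$ is perfect, then $\mathrm{TH}(G)$ is the convex hull of the incidence vectors of its stable sets.

### 2.2 The mappings

Gruber & Rendl [14] passed from SDP2 to SDP1 by normalising the trace of $X$. Yildirim & Fan [23] constructed $x$ from $Z$. Galli & Letchford [10] supplied the matching $X$ and treated weights. None of these mappings lowers the profit. For unit weights, the round trip from SDP1 to SDP2 and back is

$$Z\ \mapsto\ \frac{\Lambda Z\Lambda}{\mathrm{Tr}(\Lambda Z\Lambda)},\tag{3}$$

where $\Lambda$ is diagonal, with $\Lambda_{ii}=(Ze)_i/Z_{ii}$ if $Z_{ii}>0$ and $\Lambda_{ii}=0$ otherwise.

### 2.3 Algorithms for the theta function

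The first polynomial algorithm used the ellipsoid method [12]. Interior-point methods [2] need $\tilde O(\sqrt n\,(m+n)^\omega)$ operations, which is attractive for sparse graphs. For dense graphs, the method of Huang *et al.* [15] lowers this to $\tilde O(n^{2\omega})$.

Chan *et al.* [7] used matrix multiplicative weights to obtain additive error $\delta$ with $\tilde O(n^2\vartheta^2/\delta^2)$ matrix exponentials. A better bound follows from Nesterov's smoothing technique [19]. It minimises the largest eigenvalue over an affine space, with error $\delta$, in $\tilde O(R/\delta)$ spectral decompositions, where $R$ bounds the norm of a minimiser. For the dual of SDP1 we have $R=O(n\vartheta)$. The cost is then $\tilde O(n^{\omega+1}\vartheta/\delta)$, which gives the exponent $4.37$ quoted above.

Recently, Ahmadi *et al.* [1] gave another polynomial algorithm for perfect graphs, based on counting walks.

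### 2.4 Algorithmic tools

Section 4 builds on several known ideas. Acceleration through approximate proximal points was developed in [6, 18], and the inner iterations of such a method are amortised in [16]. Our exponent $4/5$ is that of the near-optimal third-order methods [11]. Nesterov [20] showed that second derivatives can suffice to attain third-order rates. Our outer loop is the linear coupling scheme of [3]. Recursive preconditioning is used for Laplacian systems in [22], and for dense systems with low-rank structure in [9]. We prove the versions that we need.

We use one numerical result without proof. Given a symmetric $A$ of order $p$ with spectral norm at most $1$, one can find $Q$ and a diagonal $\Lambda$ with $\|A-Q\Lambda Q^T\|\le\zeta$ and $\|Q^TQ-I\|\le\zeta$ in $O(p^\omega\,\mathrm{polylog}(p/\zeta))$ operations. This is due to Sobczyk [21]; see [5] for an earlier randomised diagonalisation algorithm.

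## 3 Diagonal Rescaling

In Subsection 3.1, we explain why the round trip is not an algorithm for $\vartheta$. In Subsection 3.2, we introduce the rescaling that we use instead.

### 3.1 Iterating the mappings

**Proposition 1** *Suppose that all weights are $1$. Let $Z$ be feasible for SDP1, with positive profit and positive diagonal, and let $C_{ij}=Z_{ij}/\sqrt{Z_{ii}Z_{jj}}$. Apply (3) repeatedly, starting from $Z$.*

*(a) No profit exceeds $\lambda_{\max}(C)$.*

*(b) If $Z$ has non-negative entries, the profits converge to $\lambda_{\max}(C)$. They then converge to $\vartheta$ if and only if some diagonal rescaling of $Z$ is optimal.*

*(c) If $Z$ is positive definite and $G$ is not complete, then $\lambda_{\max}(C)<\vartheta$.*

**Proof.** The diagonal rescalings of $Z$ with trace $1$ are the matrices $\mathrm{Diag}(a)\,C\,\mathrm{Diag}(a)$ with $\|a\|=1$. Such a matrix is feasible and has profit $a^TCa$. This proves (a).

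If $a$ has no zero entry, then (3) replaces $a$ by $Ca/\|Ca\|$. In case (b), the vector $a$ starts positive and remains so, and the iteration is the power method for the psd matrix $C$. By the Perron–Frobenius theorem, $\lambda_{\max}(C)$ has a non-negative eigenvector. This is not orthogonal to the starting vector, so (b) follows.

In case (c), the matrix $C'=(C-\epsilon I)/(1-\epsilon)$ is psd for small $\epsilon>0$. It has unit diagonal and $C'_E=0$, so $\lambda_{\max}(C')\le\vartheta$. Since $\vartheta\ge2$, we obtain $\lambda_{\max}(C)\le(1-\epsilon)\vartheta+\epsilon<\vartheta$. $\square$

**Example 1:** In the three-node example of [10], $C$ has eigenvalues $2$, $1$ and $0$. The profit after $k$ round trips is $(4^{k+1}+1)/(2\cdot4^k+1)$. It tends to $\vartheta=2$ because the starting matrix already has an optimal rescaling. $\square$

### 3.2 Balanced rescalings

Any positive point of the theta body makes all dual solutions small.

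**Lemma 1** *Let $d\in\mathrm{TH}(G)$ be positive, and let $D=\mathrm{Diag}(d)$. If $Y$ is an $E$-matrix with $W+Y\succeq0$, then $\|D^{1/2}YD^{1/2}\|^2\le\vartheta$.*

**Proof.** Put $M=W+Y$, and let $(d,X)$ be feasible for SDP2. By the Schur product theorem, $M\circ(X-dd^T)\succeq0$. Now $M\circ X=WD$ and $M\circ dd^T=DMD$. Therefore

$$0\preceq D^{1/2}MD^{1/2}\preceq W\preceq I.$$

The squared norm of $D^{1/2}MD^{1/2}$ is thus at most its trace, which is $w^Td\le\vartheta$. Deleting the diagonal cannot increase the norm. $\square$

Primal solutions are scaled in the opposite way, from $X$ to $D^{-1/2}XD^{-1/2}$. The next definition asks that their traces stay small.

**Definition 1** *A positive vector $d\in\mathrm{TH}(G)$ is* balanced *if $\sum_i x_i/d_i\le100n$ for all $x\in\mathrm{TH}(G)$.*

Balanced vectors exist, by the entropy splitting argument of Csiszár *et al.* [8].

**Lemma 2 ([8])** *There are $\bar x\in\mathrm{TH}(G)$ and $\bar y\in\mathrm{TH}(\bar G)$ with $\bar x_i\bar y_i=1/n$ for all $i$.*

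**Proof.** Let $\bar x$ maximise $\sum_i\ln x_i$ over $\mathrm{TH}(G)$. Optimality gives $\sum_i x_i/\bar x_i\le n$ for all $x\in\mathrm{TH}(G)$. Now apply (1). $\square$

**Example 2:** Let $G$ consist of a clique on $n/2$ nodes and $n/2$ isolated nodes, with unit weights. Then $\vartheta=n/2+1$, and the adjacency matrix can serve as $Y^*$ in (2). Its norm is about $n/2$. The vector $d$ that equals $2/n$ on the clique and $1$ elsewhere is balanced, and rescaling by it brings this norm below $1$. $\square$

## 4 Eigenvalue Minimisation

In this section, $\mathcal L$ is a linear space of symmetric matrices of order $p\ge3$. We denote its elements by lower-case letters. We assume that the orthogonal projection $\Pi$ onto $\mathcal L$ takes $O(p^2)$ operations. Given a symmetric matrix $A$ and a matrix $B\in\mathcal L$ with $\|B\|\le1$, let

$$h(v)=B\bullet v+\lambda_{\max}(A+v)\qquad(v\in\mathcal L).$$

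**Theorem 1** *Fix $\eta>0$. Let $0<\mu\le R$ be given, and put $N=R/\mu$. Suppose that $\|A\|\le pR$, and that $h$ attains its minimum $h^*$ at a point of norm at most $R$. Then one can find $v\in\mathcal L$ and a psd matrix $\Omega$ with*

$$h(v)\le h^*+\mu,\qquad A\bullet\Omega\ge h^*-\mu,\qquad\|B+\Pi\Omega\|\le\mu/R\tag{4}$$

*in $\tilde O(p^\omega N^{4/5}+p^2N^{1+\eta})$ operations.*

The proof occupies the rest of the section. Put $\ell=\ln p$. Multiplying $A$, $v$, $R$ and $\mu$ by a common factor, we may assume that $\mu=2\ell$, so that $R=2\ell N$. A quantity is computed *accurately* if its error is at most $(pR)^{-c}$, where the constant $c$ may be chosen as large as we wish.

### 4.1 The smoothed function

As in [19], define

$$f(v)=B\bullet v+\ln\mathrm{Tr}\exp(A+v),\qquad\Omega(v)=\frac{\exp(A+v)}{\mathrm{Tr}\exp(A+v)}.$$

Then $f$ is convex, $h\le f\le h+\ell$, and $\nabla f(v)=B+\Pi\Omega(v)$. Write $\Omega(v)=Q\,\mathrm{Diag}(\pi)\,Q^T$ with $Q$ orthogonal. The Hessian $H(v)$ of $f$ has the quadratic form

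$$u\bullet H(v)u=\sum_{a,b}k_{ab}\,(Q^TuQ)_{ab}^2-(\Omega(v)\bullet u)^2,\qquad k_{ab}=\int_0^1\pi_a^t\pi_b^{1-t}\,dt.\tag{5}$$

Since $k_{ab}\le\max\{\pi_a,\pi_b\}$, we have $0\preceq H(v)\preceq I$.

The next lemma says that $H+sI$ changes little over distances of order $\sqrt s$.

**Lemma 3** *If $s>0$ and $\epsilon=4\|v-v'\|/\sqrt s\le1$, then*

$$(1-\epsilon)^2\,(H(v)+sI)\ \preceq\ H(v')+sI\ \preceq\ (1+\epsilon)^2\,(H(v)+sI).$$

**Proof.** Let $S=A+v$. By Duhamel's formula, the $j$th derivative of $\mathrm{Tr}\exp$ at $S$, in unit directions $u_1,\dots,u_j$, is an average of terms

$$\mathrm{Tr}\big(\exp(t_0S)\,u_{i_1}\exp(t_1S)\cdots u_{i_j}\exp(t_jS)\big),\qquad t_i\ge0,\quad\textstyle\sum_it_i=1.$$

By Hölder's inequality for Schatten norms, each term is at most $\mathrm{Tr}\exp(S)$ in absolute value. The chain rule for the logarithm then bounds the third derivatives of $f$, in unit directions, by $1+3+2=6$. It bounds the fourth derivatives by $1+7+12+6=26$.

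Fix a unit $u\in\mathcal L$, and let $\phi(t)$ be the value of $u\bullet Hu$ along the line through $v$ and $v'$, traversed at unit speed. For all real $r$,

$$0\le\phi(t+r)\le\phi(t)+r\phi'(t)+13r^2.$$

Hence $\phi'^2\le52\phi$. The function $\sqrt{\phi+s}$ is therefore $4$-Lipschitz. It is also at least $\sqrt s$, and the result follows. $\square$

All points that we visit will have norm polynomial in $pR$. At such a point, the result quoted in Subsection 2.4 gives an accurate spectral decomposition of a matrix that is accurately close to $A+v$. The derivative bounds above hold in all symmetric directions, so $\Omega$ and $H$ are Lipschitz in $A+v$. Thus $\tilde O(p^\omega)$ operations give $\nabla f(v)$ and a psd approximation of $\Omega(v)$ accurately. They also give data for which (5) represents $H(v)$ accurately.

### 4.2 Solving the Newton systems

One multiplication by $H(v)$ costs $O(p^\omega)$ operations. However, the large coefficients in (5) involve only a few eigenvectors, and we can exploit this at every scale.

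**Lemma 4** *Let $H=H(v)$ be given in the form (5), and let $s>0$. There is a symmetric linear operator $P_s$ on $\mathcal L$ with*

$$0.9\,(H+sI)^{-1}\preceq P_s\preceq1.1\,(H+sI)^{-1}$$

*that can be applied in $O(p^2(1+s^{-1/2-\eta}))$ operations.*

**Proof.** For $s\ge10$, take $P_s=I/s$. Suppose that $s<10$, and call an index $a$ *large* if $\pi_a>s/100$. The number $r$ of large indices is at most $100/s$. Obtain $H_s$ from (5) by deleting the terms of the sum in which neither index is large. Then $0\preceq H-H_s\preceq(s/100)I$.

To apply $H_s$, we need only the rows of $Q^TuQ$ with large indices. Computing these rows, and transforming back afterwards, takes a constant number of matrix products with dimensions $p$, $p$ and $r$. Splitting into blocks of order $r$, and including the projection and the last term of (5), we obtain a cost of $O(p^2(1+r^{\omega-2}))=O(p^2s^{2-\omega})$.

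Let $k$ be a large constant, and suppose that $P_{ks}$ has been constructed. The eigenvalues of $P_{ks}(H_s+sI)$ lie in $[0.8/k,\,1.2]$. Hence $O(\sqrt k)$ steps of Chebyshev iteration, preconditioned by $P_{ks}$, define a symmetric linear operator within a factor $1\pm0.05$ of $(H_s+sI)^{-1}$. This operator is a suitable $P_s$. Its cost $c(s)$ satisfies

$$c(s)\le c_0\sqrt k\,\big(p^2s^{2-\omega}+c(ks)\big)$$

for an absolute constant $c_0$. Choose $k$ with $k^\eta\ge c_0$. Since $\omega-2<1/2$, the recursion gives $c(s)=O(p^2s^{-1/2-\eta})$. $\square$

The constants leave room for a further error of $s/100$ in $H_s$. So accurate data suffice whenever $1/s$ is polynomial in $pR$.

### 4.3 Computing proximal points

For $\sigma>0$, let $F_\sigma(v)=f(v)+\frac\sigma2\|v\|^2$. The cost of a proximal step for $F_\sigma$ is governed by the length of that step.

**Lemma 5** *Let $\sigma$, $\kappa$, $1/\kappa$ and $\|y\|$ be bounded by a polynomial in $pR$, with $\kappa>0$. Suppose that the minimiser of $F_\sigma(v)+\frac\kappa2\|v-y\|^2$ is at distance $\rho$ from $y$. Then it can be computed accurately in*

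$$\tilde O\Big(\big(1+\rho/\sqrt\kappa\big)\big(p^\omega+p^2\kappa^{-1/2-\eta}\big)\Big)$$

*operations, without knowledge of $\rho$.*

**Proof.** For $s\ge\kappa$, let $\psi_s(v)=F_\sigma(v)+\frac s2\|v-y\|^2$, and let $v_s$ be its minimiser. The distance $\|v_s-y\|$ is non-increasing in $s$, and so is at most $\rho$. Put $c=10^{-3}$.

We first show that $v_s$ is easily found from any $v_0$ with

$$\|\nabla\psi_s(v_0)\|\le cs^{3/2}.\tag{6}$$

Let $H_0$ be the Hessian of $\psi_s$ at $v_0$, and let $\|\cdot\|_0$ be the norm that it defines. Strong convexity gives $\|v_0-v_s\|\le c\sqrt s$. By Lemma 3, the Hessian of $\psi_s$ is within a factor $1\pm0.03$ of $H_0$ on the ball of radius $3c\sqrt s$ about $v_0$. Hence

$$0.97\,\|v_0-v_s\|_0^2\le\nabla\psi_s(v_0)\bullet(v_0-v_s)\le c^2s^2.$$

The ellipsoid $\{v:\|v-v_s\|_0\le2cs\}$ therefore contains $v_0$, and it lies in that ball.

Let $P$ be the approximate inverse of $H_0$ from Lemma 4, and iterate $v\leftarrow v-P\nabla\psi_s(v)$. Within the ellipsoid, a step multiplies $v-v_s$ by $I-P\bar H$, where $\bar H$ is an average of Hessians on the ball. This operator has norm at most $1.1\cdot1.03-1<1/2$ with respect to $\|\cdot\|_0$. An error $\zeta$ in the gradient adds at most $1.1\zeta/\sqrt s$ to the distance in this norm. So the iterates stay in the ellipsoid, and logarithmically many steps give $v_s$ accurately. We call this a *phase*. It costs $\tilde O(p^\omega+p^2\kappa^{-1/2-\eta})$ operations.

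Start with $v_0=y$ and a polynomially large $s\ge\kappa$ for which (6) holds. After a phase we have a point $v$ with $\|\nabla\psi_s(v)\|\le c\kappa^{3/2}/2$, and hence $\|v-y\|\le\rho+\sqrt\kappa$. Unless $s=\kappa$, move to

$$s'=\max\Big\{\kappa,\ \frac s2,\ s-\frac{cs^{3/2}}{6\|v-y\|}\Big\},$$

omitting the last term if $v=y$. Then

$$\|\nabla\psi_{s'}(v)\|\le c\kappa^{3/2}/2+cs^{3/2}/6\le c\,(s')^{3/2},$$

so the next phase can start from $v$. It takes $O(1+\rho/\sqrt\kappa)$ phases to halve $s$ or to reach $\kappa$, and there are logarithmically many halvings. $\square$

### 4.4 Acceleration

We now run an accelerated proximal method, and show that its steps are short on average.

**Proof of Theorem 1.** Let $u_\sigma$ minimise $F_\sigma$, and put $\sigma_*=\ell/R^2$. Comparison with a minimiser of $h$ gives

$$h(u_\sigma)+\tfrac\sigma2\|u_\sigma\|^2\le F_\sigma(u_\sigma)\le h^*+\ell+\tfrac\sigma2R^2.$$

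Thus $\|u_\sigma\|^2\le3R^2$ for all $\sigma\ge\sigma_*$.

Consider $u=u_{\sigma_*}$ and $\Omega=\Omega(u)$. We have $h(u)\le h^*+3\ell/2$. Also $B+\Pi\Omega=-\sigma_*u$, which has norm at most $\sqrt3\,\ell/R$. The entropy of $\Omega$ is at most $\ell$, so $B\bullet u+(A+u)\bullet\Omega\ge f(u)-\ell$. It follows that

$$A\bullet\Omega\ge f(u)-\ell+\sigma_*\|u\|^2\ge h^*-\ell.$$

As $\mu=2\ell$, each inequality in (4) holds with room to spare. It is therefore enough to compute $u_{\sigma_*}$ accurately.

We compute $u_\sigma$ accurately for $\sigma=2^j\sigma_*$, with $j$ decreasing to $0$. The first $\sigma$ lies in $[1,2)$, where gradient descent from $0$ needs only logarithmically many steps. For each later $\sigma$, we start from the approximation to $u_{2\sigma}$. Since $\nabla F_\sigma(u_{2\sigma})=-\sigma u_{2\sigma}$, strong convexity shows that $F_\sigma$ at this starting point is within $2\sigma R^2$ of its minimum.

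Fix such a $\sigma$, write $u=u_\sigma$, and put

$$T=\lceil R^{4/5}\rceil,\qquad\kappa=\sigma T^2,\qquad b=\frac T\kappa,\qquad g(y)=\min_v\Big\{F_\sigma(v)+\frac\kappa2\|v-y\|^2\Big\}.$$

The Moreau envelope $g$ is at most $F_\sigma$, and has the same minimiser and minimum. It is $(\sigma/2)$-strongly convex, and its gradient is $\kappa$-Lipschitz. Moreover, $\nabla g(y)=\kappa(y-v)$, where $v$ attains the minimum in its definition. So Lemma 5 computes $\nabla g(y)$, with $\rho=\|\nabla g(y)\|/\kappa$.

Suppose that $g(v_0)-g(u)\le\Gamma$, where $\Gamma\le2\sigma R^2$. We show how to halve $\Gamma$. Put $z_0=v_0$ and $\zeta=\sqrt{\sigma\Gamma}/100$. For $j=0,\dots,14T-1$, set

$$y_j=\frac{4Tv_j+z_j}{4T+1},\qquad v_{j+1}=y_j-\frac{\tilde q_j}\kappa,\qquad z_{j+1}=z_j-b\,\tilde q_j,$$

where $\tilde q_j$ is within $\zeta$ of $q_j=\nabla g(y_j)$. We have the following three inequalities:

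$$\begin{aligned}
g(y_j)-g(u)&\le4T\big(g(v_j)-g(y_j)\big)+q_j\bullet(z_j-u),\\
g(v_{j+1})&\le g(y_j)-\frac{\|q_j\|^2-\zeta^2}{2\kappa},\\
q_j\bullet(z_j-u)&\le\frac{\|z_j-u\|^2-\|z_{j+1}-u\|^2}{2b}+b\|q_j\|^2+b\zeta^2+\zeta\|z_j-u\|.
\end{aligned}$$

The first uses convexity and $y_j-z_j=4T(v_j-y_j)$. The second uses the Lipschitz gradient. The third comes from expanding $\|z_{j+1}-u\|^2$. In terms of

$$\Phi_j=4T\big(g(v_j)-g(u)\big)+\frac{\|z_j-u\|^2}{2b},$$

they combine to give

$$g(y_j)-g(u)+b\|q_j\|^2\le\Phi_j-\Phi_{j+1}+3b\zeta^2+\zeta\|z_j-u\|.\tag{7}$$

Strong convexity gives $\|z_0-u\|^2\le4\Gamma/\sigma$, so $\Phi_0\le6T\Gamma$. As long as $\Phi_j\le7T\Gamma$, we have $\|z_j-u\|^2\le14\Gamma/\sigma$, and the last two terms of (7) sum to at most $\Gamma/14$. By induction, $\Phi_j\le7T\Gamma$ throughout. In particular, all iterates are polynomially bounded. Summing (7) yields

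$$\sum_j\big(g(y_j)-g(u)\big)+b\sum_j\|q_j\|^2\le7T\Gamma.\tag{8}$$

At the average of the points $y_j$, the function $g$ is therefore within $\Gamma/2$ of its minimum.

Inequality (8) also bounds the work. It gives $\sum_j\rho_j^2\le7\Gamma/\kappa$, where $\rho_j=\|q_j\|/\kappa$. By the Cauchy–Schwarz inequality and the bound $\sigma\ge R^{-2}$,

$$\sum_j\frac{\rho_j}{\sqrt\kappa}\le\frac{\sqrt{98\,T\Gamma}}{\kappa}\le\frac{14R}{\sqrt\sigma\,T^{3/2}}\le\frac{14R^2}{T^{3/2}}\le14T.$$

Since $\kappa\ge R^{-2/5}$, Lemma 5 shows that halving $\Gamma$ costs

$$\tilde O\big(T\,(p^\omega+p^2R^{1/5+\eta})\big)=\tilde O\big(p^\omega N^{4/5}+p^2N^{1+\eta}\big)$$

operations. Logarithmically many halvings give $u_\sigma$ accurately, and there are logarithmically many values of $\sigma$. $\square$

## 5 Computing the Theta Function

We use Theorem 1 for three tasks: finding a balanced vector, restoring exact feasibility, and solving the rescaled SDP. In each case we append a zero row and column to the matrix, so that $\lambda_{\max}$ is replaced by $\lambda^+_{\max}=\max\{0,\lambda_{\max}\}$. Write

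$$\mathcal T(N)=\tilde O\big(n^\omega N^{4/5}+n^2N^{1+\eta}\big).$$

### 5.1 Two auxiliary problems

Finding a balanced vector requires only constant accuracy.

**Proposition 2** *A balanced vector can be found in $\mathcal T(n)$ operations.*

**Proof.** Take as variables two vectors $a,b\in\mathbb R^n$, an $\bar E$-matrix $P$ and an $E$-matrix $Q$. Let $S$ be the block diagonal matrix with blocks

$$\begin{pmatrix}1&a^T\\a&I+P\end{pmatrix},\qquad\begin{pmatrix}1&b^T\\b&I+Q\end{pmatrix},\qquad\begin{pmatrix}\sqrt n\,a_i&n^{1/4}\\n^{1/4}&\sqrt n\,b_i\end{pmatrix}\quad(i\in V).$$

Distinct variables occupy disjoint positions, so the projection $\Pi$ takes $O(n^2)$ operations.

For positive $a$, the substitution $X=\mathrm{Diag}(a)(I+P)\mathrm{Diag}(a)$ shows that

$$a\circ a\in\mathrm{TH}(G)\iff aa^T\preceq I+P\ \text{ for some $\bar E$-matrix }P.\tag{9}$$

By Lemma 2, we can thus make $S$ psd, with $a=\sqrt{\bar x}$ and $b=\sqrt{\bar y}$. All variables then lie in $[-1,1]$, so the variable part of $S$ has norm $O(n)$. Apply Theorem 1 to $\lambda^+_{\max}(-S)$, with $h^*=0$, $R=O(n)$ and $\mu=1$. We obtain values of the variables with $S+I\succeq0$.

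Put $a'=a+e/\sqrt n$ and $b'=b+e/\sqrt n$. The small blocks show that $a'$ and $b'$ are positive, with $a_i'b_i'\ge1/\sqrt n$. The first block gives $aa^T\preceq4I+2P$. Hence

$$a'a'^T\preceq2aa^T+2ee^T/n\preceq10I+4P.$$

By (9), the vector $d=(a'\circ a')/10$ lies in $\mathrm{TH}(G)$. In the same way, $y=(b'\circ b')/10$ lies in $\mathrm{TH}(\bar G)$. Since $1/d_i\le100n\,y_i$, equation (1) shows that $d$ is balanced. $\square$

The next result cancels small unwanted entries on the edges, at little cost in trace.

**Proposition 3** *Let an $E$-matrix $K$ and a number $\epsilon>0$ be given. Suppose that $Q\bullet K\le\epsilon$ for every $E$-matrix $Q$ with $I+Q\succeq0$. Then a psd matrix $P$ with $P_E=-K$ and $\mathrm{Tr}(P)=2\epsilon$ can be found in $\mathcal T(n)$ operations.*

**Proof.** The problem of maximising $Q\bullet K$ over these $Q$ is strictly feasible. Its dual is to minimise $\mathrm{Tr}(P)$ subject to $P\succeq0$ and $P_E=-K$. So the dual has a solution of trace at most $\epsilon$. Adding a multiple of $I$, we obtain a solution $P^0$ of trace exactly $\epsilon$. Note that $\|P^0\|\le\epsilon$.

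Let $\mathcal L$ consist of the symmetric matrices $v$ with $v_E=0$ and $\mathrm{Tr}(v)=0$, and put $A=K-(\epsilon/n)I$. Then $-P^0=A+v^0$ for some $v^0\in\mathcal L$. As $A$ is orthogonal to $\mathcal L$, both $A$ and $v^0$ have norm at most $\epsilon$. Apply Theorem 1 to $\lambda^+_{\max}(A+v)$, with $h^*=0$, $R=\epsilon$ and $\mu=\epsilon/n$. For the resulting $v$, take $P=(\epsilon/n)I-A-v$. $\square$

### 5.2 The main result

**Theorem 2** *Fix $\eta>0$. Let $G$ be a graph on $n$ nodes, with positive weights whose maximum is $1$, and let $0<\delta\le1$. One can deterministically compute a feasible solution $Z$ of SDP1 and a number $t$ with*

$$t-\delta\ \le\ \sqrt w^{\,T}Z\sqrt w\ \le\ \vartheta\ \le\ t$$

*in $\tilde O(n^\omega N^{4/5}+n^2N^{1+\eta})$ operations, where $N=n\sqrt\vartheta/\delta$.*

**Proof.** Find a balanced $d$ by Proposition 2. Put $D=\mathrm{Diag}(d)$, $c=D^{1/2}w/\sqrt n$ and $\epsilon=\delta/6$. For a real number $\tau$ and an $E$-matrix $Y$, let

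$$S(\tau,Y)=\begin{pmatrix}\tau&-c^T\\-c&WD+Y\end{pmatrix},\qquad h(\tau,Y)=\frac\tau{101}+\lambda^+_{\max}\big(-S(\tau,Y)\big).$$

This has the form required in Section 4. The matrix $A$ is $-S(0,0)$, and the only non-zero entry of $B$ is $-1/101$, in the top left corner. We proceed in three steps.

*The minimum of $h$.* Let $(x,X)$ be optimal for SDP2, and put

$$\hat X=\begin{pmatrix}n&\sqrt n\,x^TD^{-1/2}\\\sqrt n\,D^{-1/2}x&D^{-1/2}XD^{-1/2}\end{pmatrix}.$$

This matrix is psd. Its trace is at most $101n$, because $d$ is balanced. Moreover, $S(\tau,Y)\bullet\hat X=n\tau-\vartheta$. It follows that

$$\vartheta\le101n\,h(\tau,Y)\quad\text{for all }\tau\text{ and }Y.\tag{10}$$

Now take $\tau=\vartheta/n$ and $Y=D^{1/2}Y^*D^{1/2}$. By (2) and the Schur complement, $S(\tau,Y)$ is psd, so equality holds in (10). By Lemma 1, this minimiser satisfies $\tau^2+\|Y\|^2\le1+\vartheta$.

*The upper bound.* Suppose that we know a number $U\ge\vartheta$. Apply Theorem 1 with $R=\sqrt{1+U}$ and $\mu=\epsilon/(101n)$. Evaluate $101n\,h$ at the resulting point, rounding upwards by at most $\epsilon$. This gives a number $t$ with $\vartheta\le t\le\vartheta+2\epsilon$.

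To find $U$, try $U=2,4,8,\dots$, abandoning any run that exceeds the operation bound of Theorem 1. Accept the first run with $t\le U$. By (10), an accepted run has $U\ge\vartheta$, so all guarantees of Theorem 1 apply to it. Any $U\ge\vartheta+1$ is accepted. The total cost is therefore $\mathcal T(n\sqrt\vartheta/\delta)$.

*The primal solution.* Take the matrix $\Omega$ from the accepted run, delete the appended row and column, and multiply by $101n$. Write the result as

$$\begin{pmatrix}\nu&q^T\\q&\Theta\end{pmatrix}\succeq0,$$

and put $Z_0=(WD)^{1/2}\,\Theta\,(WD)^{1/2}$. The last two inequalities in (4) give

$$2c^Tq-\mathrm{Tr}(Z_0)\ge\vartheta-\epsilon,\qquad\nu\le n+\epsilon,\qquad\|\Theta_E\|\le\epsilon/R.\tag{11}$$

Let $K=(Z_0)_E$. If $Q$ is an $E$-matrix with $I+Q\succeq0$, then Lemma 1 applies to $W^{1/2}QW^{1/2}$. Hence

$$Q\bullet K=\big((WD)^{1/2}Q(WD)^{1/2}\big)\bullet\Theta_E\le\sqrt\vartheta\,\epsilon/R\le\epsilon.$$

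Proposition 3 now supplies a psd matrix $P$ with $(Z_0+P)_E=0$ and $\mathrm{Tr}(P)=2\epsilon$. Put $r=\mathrm{Tr}(Z_0+P)$. The matrix $Z=(Z_0+P)/r$ is feasible for SDP1.

By (11), we have $2c^Tq\ge(\vartheta-3\epsilon)+r$. The arithmetic–geometric mean inequality gives $(c^Tq)^2\ge(\vartheta-3\epsilon)\,r$. On the other hand, positive semidefiniteness gives

$$(c^Tq)^2\le\nu\,c^T\Theta c=\frac\nu n\,\sqrt w^{\,T}Z_0\sqrt w.$$

Since $P$ is psd and $\vartheta\le n$, we conclude that

$$\sqrt w^{\,T}Z\sqrt w\ \ge\ \frac{\vartheta-3\epsilon}{1+\epsilon/n}\ \ge\ \vartheta-4\epsilon\ \ge\ t-\delta.$$

Finally, $N\ge n$, so the costs of Propositions 2 and 3 are within the stated bound. $\square$

The mapping in [10, Theorem 3] turns $Z$ into a feasible solution of SDP2, with no smaller profit, in $O(n^2)$ further operations. So both SDPs are solved within the same bound.

### 5.3 Perfect graphs

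**Corollary 1** *For unit weights and fixed $\delta>0$, the theta function of any graph can be computed with additive error $\delta$ in*

$$\tilde O\big(n^{\omega+4/5}\vartheta^{2/5}\big)=O(n^{3.58})$$

*operations. For a perfect graph, $O(n^{3.58})$ operations suffice to find the stability, clique and chromatic numbers exactly. They also suffice to find a maximum stable set, if it is unique. Without uniqueness, one can be found in $O(n^{4.58})$ operations.*

**Proof.** Take $\eta=1/30$. Since $N=O(n^{3/2})$, we have $N^{1/5+\eta}=O(n^{0.35})$, and the first term in Theorem 2 dominates. Its worst-case exponent is $\omega+6/5=3.572$.

Let $G$ be perfect, and take $\delta=1/3$. The stability number equals $\vartheta(G)$, while the clique and chromatic numbers equal $\vartheta(\bar G)$. All three are obtained by rounding.

Mapping $Z$ to SDP2 gives $x\in\mathrm{TH}(G)$ with $e^Tx\ge\alpha(G)-1/3$. This $x$ is a convex combination of stable sets, in which maximum stable sets have total coefficient at least $2/3$. If there is only one such set, it is $\{i:x_i>1/2\}$. In general, examine the nodes in turn, and delete each one whose removal preserves the stability number. The remaining nodes form a maximum stable set. $\square$

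## 6 Concluding Remarks

The rescaling that connects SDP1 and SDP2 does not, on its own, converge to the theta function. Used as a preconditioner, it reduces the worst-case exponent of smoothing from about $4.37$ to about $3.87$. The method of Section 4 then reduces it to below $3.58$.

Our bounds count operations on real numbers. We have not analysed bit complexity or carried out experiments. Interior-point methods retain the better bound when very high accuracy is required, or when $m$ is below about $n^{1.29}$.

Two questions seem natural. The first is whether a maximum stable set of every perfect graph can be found as quickly as its size. The second is whether similar bounds hold for the strengthened variants studied in [10]. Triangle inequalities are not preserved by diagonal rescaling, so a different preconditioner may be needed there.
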